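# Limits of Sparse Querying in Community Sensing with Markov Mobility

Claude

*Autonomous unpublished manuscript*

## Abstract

A community sensing service can protect its users by querying each of them at most ℓ times. Every answer reveals a location, however, and can be used to time the next query. We determine how much such tracking can improve on the static schedules of Krause, Horvitz, Kansal and Zhao. We assume a time-invariant, nondecreasing submodular objective, users who move as independent stationary continuous-time Markov chains, and nonzero availability probabilities of at least $1/n$. For reversible mobility and $2\le \ell=o(\ln n)$, the largest possible improvement is a factor of $(1+o(1))(\ln n)^{\ell-1}/(\ell-1)!$. For mobility with sector constant at most $K$ and $n\ge(2K)^{2\ell}$, it is $(\Theta(K)\ln n)^{\ell-1}/(\ell-1)!$. We also prove a sharp lower bound on the number of queries needed to catch a reversibly moving user at a rarely visited place.

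## 1. Introduction

Cars and phones can serve as traffic sensors, provided their owners are not monitored too closely. Krause, Horvitz, Kansal and Zhao [11] formalize this setting as *community sensing*. A query returns a reading from a random location, drawn from the user's *availability distribution*. They show that a submodular objective remains submodular under this selection noise, so a greedy algorithm comes within a constant factor of the best static set of queries.

One of their privacy mechanisms is *sparse querying*, which limits the number of queries per user. They observe that earlier answers could be used to update a driver's availability and to guide later queries. Their guarantees, however, concern sets chosen in advance, and their spatiotemporal experiment holds availability constant in time. How far can their results be improved by tracking?

Existing theory does not settle this question. For independent observations, adaptivity gains at most a factor of $e/(e-1)$, and under arbitrary dependence the gain is unbounded [1]. Two reports from one car are dependent, but only through its motion. We show that this structure determines the gain. Under the assumptions of Section 2, this paper contributes:

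- The worst-case gain from tracking. We find it asymptotically exactly for reversible mobility and $\ell=o(\ln n)$, and up to a constant factor per query for sector constant $K$ and $n\ge(2K)^{2\ell}$ (Theorem 2.1).
- A lower bound on tracking. With $\ell$ queries, a reversibly moving user is caught in a region of stationary probability $p$ with probability at most $\Pr[\mathrm{Poisson}(\ln\frac1p)<\ell]$, and this bound is sharp (Theorem 3.2).
- A reduction showing that one query per selected user, at a uniformly random time, already achieves our bounds against all tracking policies (Theorem 3.3).
- Matching examples on road networks, with a suppressor-free Gaussian phenomenon (Section 5).

## 2. Sparse Querying Challenge

### 2.1. Formalization of Sparse Querying

**Phenomenon and demand.** Let $\mathcal V$ be a finite set of road segments. A *reading* is a pair $(s,t)\in\mathcal V\times\mathbb Z$. A finite set $\mathcal A$ of readings has value $R(\mathcal A)$, and we write $R(e\mid\mathcal A)=R(\mathcal A\cup\{e\})-R(\mathcal A)$. We assume:

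**(A1)** $R$ is nondecreasing and submodular, $R(\emptyset)=0$, and $R$ is unchanged when all readings are shifted by the same amount of time.

The main example is the demand-weighted variance reduction of [11],
$$R(\mathcal A)=\sum_{s\in\mathcal V,\ t\in\mathbb Z}\lambda_s\big(\mathrm{Var}(\mathcal X_{s,t})-\mathrm{Var}(\mathcal X_{s,t}\mid \mathcal X_{\mathcal A_{\le t}})\big),\tag{2.1}$$
where $\lambda_s\ge0$ is the demand and $\mathcal A_{\le t}$ contains the readings made up to time $t$. Here predictions made after the last query also count. This objective satisfies (A1) if the Gaussian process $\mathcal X$ is stationary in time and conditionally suppressor-free [5], and the sum is finite.

**Mobility and availability.** There are finitely many users. User $i$ has a state $Y_i(t)$, which determines the current segment and may include other information, such as a heading.

Consider an irreducible continuous-time Markov chain on a finite set, with generator $Q$, stationary distribution $\mu$ and transition operators $P_t=e^{tQ}$. Inner products and norms are those of $L^2(\mu)$, and $\mathcal E(f)=-\langle f,Qf\rangle\ge0$. The *sector constant* (*cf.* [10]) is the least $K\ge1$ such that
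$$|\langle f,Qg\rangle|\le K\sqrt{\mathcal E(f)\mathcal E(g)}\qquad\text{for all real } f,g.\tag{2.2}$$
It is always finite, and it equals 1 exactly for reversible chains. It measures how strongly directed motion dominates diffusion. We assume:

**(A2)** The $Y_i$ are stationary chains of this kind, with sector constants at most $K$. They are independent of each other and of the phenomenon.

**(A3)** The availability $p_i(s)=\Pr[\text{user } i \text{ is on segment } s]$ is either $0$ or at least $1/n$.

For example, (A3) holds if availability is uniform on $n$ segments, or is an empirical frequency from $n$ records. We assume nothing about speeds, mixing times or the number of states.

**Preferences and policies.** Queries are made in time slices $1,\dots,T$. At most $k$ queries may be made in total, and at most $\ell$ to any one user. A *static* policy fixes its (user, time) pairs in advance, as in [11]. A *tracking* policy issues queries in chronological order and may base each on all earlier answers. It knows the mobility models and may randomize. Our upper bounds hold even if an answer reveals the user's entire current state.

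### 2.2. Problem Specification

The value of a policy is $\mathbb E[R(\mathcal A)]$, where $\mathcal A$ is the set of readings it obtains. Let $\mathrm{OPT}_{\rm track}$ and $\mathrm{OPT}_{\rm static}$ be the best values in the two classes. The *tracking gap* is
$$G(n,\ell,K)=\sup\ \mathrm{OPT}_{\rm track}/\mathrm{OPT}_{\rm static},$$
where the supremum is over all $k$, $T$ and instances satisfying (A1)–(A3) with $\mathrm{OPT}_{\rm static}>0$. Throughout, we write
$$m=\ell-1,\qquad L=\ln n.$$

**Theorem 2.1.** *Let $n,\ell\ge2$ be integers.*

**Reversible mobility:** *If $1<a<L/m$, then*
$$(1-ae^{1-a})\Big(1-\frac{am}{L}\Big)\frac{L^m}{m!}\ \le\ G(n,\ell,1)\ \le\ \Big(1-\frac mL\Big)^{-2}\frac{L^m}{m!}+3 .$$
*In particular, $G(n,\ell,1)=(1+o(1))L^m/m!$ as $n\to\infty$ with $\ell=o(\ln n)$.*

**General mobility:** *If $K\ge1$ and $n\ge(2K)^{2\ell}$, then*
$$\frac{(KL/400)^m}{m!}\ \le\ G(n,\ell,K)\ \le\ 16\,\frac{(13000\,KL)^m}{m!}.$$

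The asymptotic formula follows by taking $a=\sqrt{L/m}$. We prove the upper bounds in Sections 3 and 4, and the lower bounds in Section 5.

## 3. Bounding the Value of Tracking

We bound in turn what can be gained from one query, from one user, and from the whole community. Let $c_1=1$, and let $c_K=13000K$ for $K>1$.

**One query.** Suppose that finding a user in state $y$ is worth $f(y)\ge0$, and that we have just seen the user in state $x$. With the best waiting time, the next query is worth
$$Mf(x)=\sup_{t\ge0}P_tf(x).$$
We need a bound on $M$ that can be iterated.

For a nonnegative random variable $\xi$, let $\xi^*$ be the nonincreasing function on $(0,1)$ with the same distribution. Functions of the state are regarded as random variables under $\mu$. Every event $E$ satisfies $\mathbb E[\xi;E]\le\int_0^{\Pr[E]}\xi^*$. Let
$$H\varphi(q)=\frac1q\int_0^q\varphi(u)\,du$$
be the Hardy operator. We use the classical implication (*cf.* [2])
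$$\lambda\Pr[W>\lambda]\le\mathbb E[\xi;W>\lambda]\ \text{ for all }\lambda>0\quad\Longrightarrow\quad W^*\le H\xi^*.\tag{3.1}$$
Indeed, if $W^*(u)>\lambda$, then $q=\Pr[W>\lambda]\ge u$, and so $\lambda\le H\xi^*(q)\le H\xi^*(u)$.

**Lemma 3.1.** *If the sector constant is at most $K$, then $H(Mf)^*\le c_KH^2f^*$ on $(0,1]$ for every $f\ge0$.*

*Proof.* The claim is that $\int_0^q(Mf)^*\le c_K\int_0^qHf^*$ for all $q$. The right side is concave in $q$. The left side is piecewise linear, with breakpoints at the measures of the superlevel sets of $Mf$. It therefore suffices to show, for every set $E$ of states, that
$$\mathbb E_\mu[Mf;E]\le c_K\int_0^{\mu(E)}Hf^*.\tag{3.2}$$

For reversible chains we use Rota's argument [15]. By reversibility,
$$W_t:=(P_{t/2}f)(Y(t/2))=\mathbb E\big[f(Y(0))\,\big|\,Y(\sigma),\ \sigma\ge t/2\big]$$
is a reverse martingale. Let $W$ be its maximum over a finite set of times. Doob's maximal inequality and (3.1) give $W^*\le Hf^*$. For each of these times,
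$$P_tf(Y(0))=\mathbb E[W_t\mid Y(0)]\le\mathbb E[W\mid Y(0)].$$
Take the maximum over $t$ and integrate over the event $\{Y(0)\in E\}$. Letting the finite set increase to the nonnegative rationals gives (3.2) with constant 1.

Section 4 proves (3.2) for general $K$. ∎

**One user.** Iterating the lemma controls every tracking policy.

**Theorem 3.2.** *Let $Y$ be a stationary chain with sector constant at most $K$, and let $S$ be a set of states with $\mu(S)=p>0$. A policy that observes $Y$ at no more than $\ell$ adaptively chosen, nondecreasing times sees a state in $S$ with probability at most*
$$c_K^{\,\ell-1}\ p\sum_{j=0}^{\ell-1}\frac{\ln^j(1/p)}{j!}.$$
*For $K=1$, every $\ell$ and every rational $p$, this bound is the supremum over all chains, sets and policies.*

*Proof.* By conditioning on its random choices, we may assume that the policy is deterministic. Once it stops or sees $S$, let it repeat its last query with waiting time zero. The observed states $Z_1,\dots,Z_\ell$ then satisfy $Z_\ell\in S$ whenever the policy succeeds.

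The state $Z_1$ has distribution $\mu$. Each waiting time is determined by the earlier answers, so the Markov property gives
$$\mathbb E[f(Z_{j+1})\mid Z_1,\dots,Z_j]\le Mf(Z_j)\qquad\text{for all } f\ge0.$$
Hence $\Pr[Z_\ell\in S]\le\mathbb E_\mu[M^m\mathbf 1_S]$.

Since $H$ preserves order, Lemma 3.1 and induction give $H(M^jf)^*\le c_K^jH^{j+1}f^*$. Also $H\varphi(q)=\mathbb E[\varphi(qU)]$ for $U$ uniform on $(0,1)$. Evaluating at $q=1$, we obtain
$$\mathbb E_\mu[M^m\mathbf 1_S]\le c_K^m\Pr[U_1\cdots U_\ell\le p],$$
where the $U_j$ are independent and uniform. The variables $\ln(1/U_j)$ are standard exponentials, so the last probability equals $\Pr[\mathrm{Poisson}(\ln\frac1p)<\ell]$, which is the stated sum. Sharpness is proved in Section 5.1. ∎

The theorem is also a privacy statement. Fix $\varepsilon>0$ and let $p\to0$. With $(1-\varepsilon)\ln(1/p)$ queries, an adversary catches a reversibly moving user in $S$ with probability tending to zero. With $(1+\varepsilon)\ln(1/p)$ queries, the probability can tend to one.

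**The community.** For a set $\mathcal B$ of users, let $\bar F(\mathcal B)$ be the expected value of querying each of them once, at independent uniformly random slices. For fixed times and trajectories, the value is nondecreasing and submodular in $\mathcal B$. The same is therefore true of $\bar F$. Define
$$\Gamma=\sum_{j=0}^{m}c_K^{\,j}\sum_{r=0}^{j}\frac{L^r}{r!}.$$

**Theorem 3.3.** *Under (A1)–(A3),*
$$\mathrm{OPT}_{\rm track}\le(\Gamma+3)\max_{|\mathcal B|\le k}\bar F(\mathcal B)\le(\Gamma+3)\,\mathrm{OPT}_{\rm static}.$$

The proof adapts the Poisson comparison and rounding method of [1, 3]. To apply Theorem 3.2, we need a bound on the marginal value of a reading that does not depend on its time. We obtain one by padding the horizon on both sides.

*Proof.* The second inequality follows by fixing the best realization of the random times. For the first, fix a tracking policy with readings $\mathcal A$. Let $y_i$ be the probability that it ever queries user $i$, so that $\sum_iy_i\le k$. Put $\nu(s)=\sum_iy_ip_i(s)$.

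*Step 1: counting readings.* Condition on the phenomenon, the policy's random choices and all trajectories other than $Y_i$. This determines whether and when user $i$ is first queried, and leaves a single-user policy for the stationary chain $Y_i$. By Theorem 3.2 and (A3), the $(j+1)$-st query to user $i$ is made and reports segment $s$ with probability at most
$$y_i\,c_K^j\,p_i(s)\sum_{r\le j}L^r/r!.$$
Summing over $i$ and $j$ gives
$$\mathbb E\,\big|\{t:(s,t)\in\mathcal A\}\big|\le\Gamma\,\nu(s).\tag{3.3}$$

*Step 2: a stationary comparison.* For $\theta\in[0,1]$ and an integer interval $I$, let $\mathcal N_\theta(I)$ contain each $(s,t)\in\mathcal V\times I$ with probability $1-e^{-\theta\nu(s)/T}$. These choices are independent of each other and of $\mathcal A$. Put
$$h(\theta)=\mathbb E\,R(\mathcal N_\theta([1,T])),\qquad g_\theta(s)=\frac1T\sum_{t'=1}^T\mathbb E\,R\big((s,t')\mid\mathcal N_\theta([1,T])\big).$$
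Differentiating the inclusion probabilities gives $h'(\theta)=\sum_s\nu(s)g_\theta(s)$.

Let $\mathcal N'=\mathcal N_\theta([1-T,2T])$. Subadditivity and shift invariance give $\mathbb E R(\mathcal N')\le3h(\theta)$. For $t,t'\in[1,T]$, the interval $[1,T]+t-t'$ lies inside $[1-T,2T]$. By submodularity and shift invariance,
$$\mathbb E R\big((s,t)\mid\mathcal N'\big)\le\mathbb E R\big((s,t)\mid\mathcal N_\theta([1,T]+t-t')\big)=\mathbb E R\big((s,t')\mid\mathcal N_\theta([1,T])\big).$$
Averaging over $t'$ bounds the left side by $g_\theta(s)$. Now
$$R(\mathcal A)\le R(\mathcal N')+\sum_{e\in\mathcal A}R(e\mid\mathcal N'),$$
so (3.3) yields $\mathbb E R(\mathcal A)\le3h(\theta)+\Gamma h'(\theta)$. Since $h$ is nondecreasing and $h(0)=0$, integrating over $\theta$ gives $\mathbb E R(\mathcal A)\le(\Gamma+3)h(1)$.

*Step 3: rounding.* We can generate $\mathcal N_1([1,T])$ by drawing, for each user $i$, a $\mathrm{Poisson}(y_i)$ number of independent readings. Each has its segment drawn from $p_i$ and its time drawn uniformly.

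Given the other users' readings, submodularity shows that $j$ such draws add at most $j$ times the expected marginal value of one draw. Replacing the Poisson count by a $\mathrm{Bernoulli}(y_i)$ count therefore cannot decrease the expected value. Making this replacement for every user gives $h(1)\le\mathbb E\bar F(\mathcal B_y)$, where $\mathcal B_y$ contains each $i$ independently with probability $y_i$.

Pipage rounding [3] shows that $\mathbb E\bar F(\mathcal B_y)\le\max_{|\mathcal B|\le k}\bar F(\mathcal B)$ for every nondecreasing submodular $\bar F$ whenever $\sum_i y_i\le k$. ∎

*Proof of the upper bounds in Theorem 2.1.* If $m<L$, then
$$\Gamma\le c_K^m\sum_{d=0}^m(d+1)\frac{L^{m-d}}{(m-d)!}\le c_K^m\,\frac{L^m}{m!}\sum_{d\ge0}(d+1)\Big(\frac mL\Big)^d=c_K^m\Big(1-\frac mL\Big)^{-2}\frac{L^m}{m!}.$$
This gives the reversible bound. If $n\ge(2K)^{2\ell}$, then $m/L<1/\ln4$. Hence $(1-m/L)^{-2}<13$ and $L^m/m!\ge1$, which gives the general bound. ∎

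By [14], the greedy algorithm with exact evaluations of $\bar F$ obtains at least a $(1-1/e)/(\Gamma+3)$ fraction of $\mathrm{OPT}_{\rm track}$. It needs only the availability distributions, and it never queries a user twice.

## 4. Handling Irreversible Mobility

Rota's martingale is not available without reversibility. We instead approximate $t\mapsto P_tf(x)$ locally by polynomials, whose values are controlled by their averages. We then charge the approximation errors to the decrease of an entropy.

For a function $\varphi$ of the state, let
$$D_t(\varphi)=\|\varphi\|^2-\|P_t\varphi\|^2=2\int_0^t\mathcal E(P_\sigma\varphi)\,d\sigma .$$

**Lemma 4.1.** *For $t>0$ and $j\ge1$,*
$$\|Q^jP_t\varphi\|\le j!\,\Big(\frac{eK}{2t}\Big)^j\sqrt{D_t(\varphi)}.$$

*Proof.* Let $N(\sigma)=\|QP_\sigma\varphi\|^2$, so that $N'(\sigma)=-2\mathcal E(QP_\sigma\varphi)\le0$. Applying (2.2) to $QP_\sigma\varphi$ and $P_\sigma\varphi$ gives
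$$N(\sigma)^2\le-\tfrac12K^2N'(\sigma)\,\mathcal E(P_\sigma\varphi).$$
Suppose $N(t)>0$. Then $N$ and $\mathcal E(P_\sigma\varphi)$ are positive on $[0,t]$. Integrating $(1/N)'$ and using the Cauchy–Schwarz inequality,
$$\frac1{N(t)}\ge\frac2{K^2}\int_0^t\frac{d\sigma}{\mathcal E(P_\sigma\varphi)}\ge\frac{4t^2}{K^2D_t(\varphi)}.$$
In all cases, therefore, $\|QP_t\varphi\|\le\frac K{2t}\sqrt{D_t(\varphi)}\le\frac K{2t}\|\varphi\|$. The lemma follows from $Q^jP_t=(QP_{t/j})^j$, $D_{t/j}\le D_t$ and $j^j\le e^jj!$. ∎

Write $S_\tau=\frac1{4\tau}\int_0^{4\tau}P_\sigma\,d\sigma$.

**Lemma 4.2.** *For $\varphi\ge0$, $\tau>0$ and an integer $d\ge1$, there is a function $r\ge0$ such that $\|r\|^2\le K8^{-d}D_{4\tau}(\varphi)$ and*
$$P_t\varphi\le256Kd\,S_\tau\varphi+r\qquad\text{for all } t\in[\tau,3\tau].$$

*Proof.* We use an inequality of Nikolskii type. A polynomial $w$ of degree at most $d$ satisfies
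$$|w(v)|\le(d+1)\int_{-1}^1|w|\qquad\text{for }|v|\le\tfrac12 .\tag{4.1}$$
To see this, write $w(\cos\theta)\sin\theta=\sum_{j=1}^{d+1}b_j\sin j\theta$. Each coefficient satisfies $|b_j|\le\frac2\pi\int_{-1}^1|w|$, and $\sin\theta\ge\sqrt3/2$ in the relevant range.

Let $\delta=\tau/(32K)$. Choose at most $65K$ centers in $[\tau,3\tau]$ so that every $t$ in this interval is within $\delta/2$ of a center. Fix a center $t_0$ and a state $x$. On $[t_0-\delta,t_0+\delta]\subseteq[0,4\tau]$, the function $\sigma\mapsto P_\sigma\varphi(x)$ differs from its Taylor polynomial of degree $d$ by at most
$$\rho_{t_0}(x)=\sum_{j>d}\frac{\delta^j}{j!}\,|Q^jP_{t_0}\varphi(x)|.$$
Since $e/64<1/16$, Lemma 4.1 gives $\|\rho_{t_0}\|\le\frac1{15}16^{-d}\sqrt{D_{4\tau}(\varphi)}$.

Apply (4.1) to the rescaled Taylor polynomial. As $P_\sigma\varphi\ge0$, we obtain for $|t-t_0|\le\delta/2$ that
$$P_t\varphi(x)\le\frac{d+1}\delta\int_0^{4\tau}P_\sigma\varphi(x)\,d\sigma+(2d+3)\rho_{t_0}(x).$$
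The first term is at most $256Kd\,S_\tau\varphi(x)$. Take $r=(2d+3)\max_{t_0}\rho_{t_0}$. Then
$$\|r\|^2\le\tfrac{65}{225}K(2d+3)^2\,256^{-d}D_{4\tau}(\varphi)\le K8^{-d}D_{4\tau}(\varphi).\qquad∎$$

**Layers and entropy.** Let $\Phi(v)=v\ln v-v+1$ for $v\ge1$, and let $\Phi=0$ on $[0,1]$. For $v,z\ge0$ and integers $h\ge0$, define
$$\beta(v,z)=\Phi(v)-\Phi(z)-\Phi'(z)(v-z),\qquad\psi_h(v)=\min\{(v-2^h)_+,\,2^h\}.$$
For every integer $b\ge0$, we have the decomposition $v=\min\{v,2^b\}+\sum_{h\ge b}\psi_h(v)$.

**Lemma 4.3.** *For $v,z\ge0$ and an integer $b\ge0$:*

1. $\sum_{h\ge0}2^{-h}(\psi_h(v)-\psi_h(z))^2\le4\beta(v,z)$.
2. *If $z\le2^{b+2}$, then* $\sum_{d\ge1}d\,\psi_{b+d-1}(v)\le5v+2\beta(v,z)$.

*Proof.* The quantity $\beta(v,z)$ is the integral of $|v-u|/u$ over those $u\ge1$ that lie between $z$ and $v$. The part of this range inside $[2^h,2^{h+1}]$ has length $l=|\psi_h(v)-\psi_h(z)|$, and it contributes at least $2^{-h-1}l^2/2$. This proves part 1.

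For part 2, let $w=2^{b+2}$. A nonzero term has $d<3+\log_2(v/w)$, and the layers sum to at most $v$. If $v\le w$, the sum is at most $3v$. Otherwise it is at most $3v+2v\ln(v/w)$, and we use $\beta(v,z)\ge\beta(v,w)\ge v\ln(v/w)-v$. ∎

*Proof of (3.2) for general $K$.* Let $q=\mu(E)$ and $I=\int_0^qHf^*$. We may assume that $q>0$ and $f\ne0$, and rescale $f$ so that $Hf^*(q)=1$. Let $\bar Mf=\sup_{t>0}\frac1t\int_0^tP_\sigma f\,d\sigma$.

*Step 1: three quantities bounded by $I$.* We claim that
$$q\le I,\qquad\mathbb E_\mu\Phi(f)\le I,\qquad\mathbb E_\mu[\bar Mf;E]\le I.\tag{4.2}$$
The first bound holds because $Hf^*$ is nonincreasing.

For the second, note that $f^*(u)\le1$ for $u>q$, and that $f^*(u)\le q/u$ for $u<q$. Hence $\mathbb E_\mu\Phi(f)\le\int_0^qf^*(u)\ln(q/u)\,du=I$.

For the third, let $W_\delta=\sup_{N\ge1}\frac1N\sum_{j<N}P_\delta^jf$. Hopf's maximal ergodic theorem [9] states that $\lambda\mu(W_\delta>\lambda)\le\mathbb E_\mu[f;W_\delta>\lambda]$. By (3.1), $\mathbb E_\mu[W_\delta;E]\le I$. Riemann sums show that $\bar Mf\le\liminf_{\delta\to0}W_\delta$, and the third bound follows.

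*Step 2: errors at one time scale.* For $\tau\in\{2^j:j\in\mathbb Z\}$, put
$$f_\tau=P_\tau f,\qquad\varepsilon_\tau=\mathbb E_\mu\Phi(P_\tau f)-\mathbb E_\mu\Phi(P_{8\tau}f).$$
By Jensen's inequality, $\mathbb E_\mu\Phi(P_tf)$ is nonincreasing in $t$. Telescoping and (4.2) give $\sum_\tau\varepsilon_\tau\le3I$. For $0\le\sigma\le4\tau$, define
$$\Delta_{\tau,\sigma}(x)=\sum_yP_\sigma(x,y)\,\beta\big(f_\tau(y),P_\sigma f_\tau(x)\big)=P_\sigma[\Phi(f_\tau)](x)-\Phi(P_\sigma f_\tau(x)).$$
This function is nonnegative and has mean at most $\varepsilon_\tau$. The same holds for its average $\Delta_\tau$ over $\sigma\in[0,4\tau]$.

Let $r_{\tau,h,d}$ be the function given by Lemma 4.2 for $\varphi=\psi_h(f_\tau)$, and put
$$\eta_\tau=\sum_{h\ge0}\sum_{d\ge1}4^{d-1}2^{-h}\,r_{\tau,h,d}^2 .$$
The number $D_{4\tau}(\varphi)$ is the mean over $x\sim\mu$ of the variance of $\varphi$ under $P_{4\tau}(x,\cdot)$. This variance is at most the mean squared deviation from any constant. Choosing the constant $\psi_h(P_{4\tau}f_\tau(x))$ and applying Lemma 4.3(1), we get
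$$\sum_h2^{-h}D_{4\tau}(\psi_h(f_\tau))\le4\,\mathbb E_\mu\Delta_{\tau,4\tau}\le4\varepsilon_\tau .$$
Since $\sum_{d\ge1}4^{d-1}8^{-d}=1/4$, it follows that $\mathbb E_\mu\eta_\tau\le K\varepsilon_\tau$.

*Step 3: a pointwise bound.* Fix $x$ with $Mf(x)\ge2$, and choose the integer $b\ge0$ with $2^{b+1}\le Mf(x)<2^{b+2}$. Every $t>0$ lies in $[2\tau,4\tau]$ for some dyadic $\tau$. Write $P_tf=P_{t-\tau}f_\tau$ and decompose $f_\tau$ into layers. Applying Lemma 4.2 with degree $d$ to layer $b+d-1$ gives
$$P_tf(x)\le2^b+256K\sum_{d\ge1}d\,S_\tau[\psi_{b+d-1}(f_\tau)](x)+\sum_{d\ge1}r_{\tau,b+d-1,d}(x).$$

For the first sum, apply Lemma 4.3(2) at each $\sigma$ with $z=P_\sigma f_\tau(x)\le Mf(x)<2^{b+2}$. The sum is at most
$$5S_\tau f_\tau(x)+2\Delta_\tau(x)\le\tfrac{25}4\bar Mf(x)+2\Delta_\tau(x).$$

For the second sum, use $r\le2^{b-d-1}+2^{d-b-1}r^2$. When $h=b+d-1$, we have $2^{d-b-1}=4^{d-1}2^{-h}$. The sum is therefore at most $2^{b-1}+\eta_\tau(x)$.

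Now $2^b+2^{b-1}\le\frac34Mf(x)$. Taking the supremum over $t$ and rearranging, we obtain
$$Mf(x)\le2+6400K\,\bar Mf(x)+4\sum_\tau\big(512K\Delta_\tau(x)+\eta_\tau(x)\big).$$
The added constant 2 makes this inequality valid also when $Mf(x)<2$. Integrating over $E$ and using Steps 1 and 2,
$$\mathbb E_\mu[Mf;E]\le(2+6400K+4\cdot513\cdot3K)\,I\le13000K\,I.\qquad∎$$

## 5. Case Study: Three Road Networks

We now construct matching examples. There are $n$ segments, and the variables $\mathcal X_{s,t}$ are independent standard Gaussians. One *target* segment has demand 1, and all others have demand 0. The objective (2.1) then counts the slices in which the target is read, so (A1) holds.

There are $k$ users, who follow independent copies of one chain. Its state is just the segment, and its stationary distribution is uniform. A *routine* is a single-user policy that makes between 1 and $\ell$ queries, at integer times within a bounded window.

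**Lemma 5.1.** *Suppose that the chain has sector constant at most $K$. If a routine reads the target with probability $\alpha$ and makes $\bar\ell$ queries on average, then $G(n,\ell,K)\ge n\alpha/\bar\ell$.*

*Proof.* A static query reads the target with probability $1/n$, so $\mathrm{OPT}_{\rm static}\le k/n$.

Take $T$ large, and run the routine on successive users in disjoint windows. Start a new user whenever at least $\ell$ queries remain. At least $k-\ell$ queries are spent. Whether a user is started is independent of that user's trajectory. Hence the expected number of users started is at least $(k-\ell)/\bar\ell$, and the expected value is at least $\alpha(k-\ell)/\bar\ell$. Let $k\to\infty$. ∎

### 5.1. A Two-Way Road

Number the segments of a path $1,\dots,n$, with target 1. For a large integer $\omega$, let a car move between $z$ and $z+1$ at rate $\omega^{-2z}$ in each direction. This chain is reversible. After seeing the car at $z$, we wait for $\omega^{2z-1}$ slices.

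Multiplied by this waiting time, the rates inside $\{1,\dots,z\}$ are at least $\omega$, and all other rates are at most $1/\omega$. Thus the car leaves $\{1,\dots,z\}$ with probability at most $1/\omega$. The chain restricted to this set has a rescaled spectral gap that tends to infinity with $\omega$. As $\omega\to\infty$, the next report therefore becomes uniform on $\{1,\dots,z\}$.

There are only finitely many sequences of reports, so we may compute in this limit. The reports are then
$$Z_j=\lceil U_jZ_{j-1}\rceil,\qquad Z_0=n,$$
with independent uniform $U_j$. By induction, $0\le Z_j-nU_1\cdots U_j\le j$.

**Sharpness of Theorem 3.2.** Take $S=\{1,\dots,pn\}$, and let $n\to\infty$ with $pn$ an integer. Then $\Pr[Z_\ell\in S]\to\Pr[U_1\cdots U_\ell\le p]$, which is the bound in the theorem. ∎

**Abandoning unpromising cars.** Spending $\ell$ queries on every car would lose a factor of $\ell$. Instead, fix $0\le a<L/m$, and make query $j+1$ only if $Z_j\le ne^{-aj}$. The probability that query $\ell$ is made and reads the target is
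$$\frac1n\sum\ \prod_{j=1}^m\frac1{z_j},$$
where the sum is over integers $z_1\ge\dots\ge z_m\ge1$ with $z_j\le ne^{-aj}$.

Rounding a real point of this region down gives an admissible integer point. The sum is therefore at least the integral of $\prod_j dx_j/x_j$ over the real region. Substituting $v_j=\ln(n/x_j)$ turns this integral into
$$V_m(L)=\mathrm{vol}\{v_1\le\dots\le v_m\le L,\ \ v_j\ge aj\text{ for all } j\}=\frac{(L-am)L^{m-1}}{m!}.\tag{5.1}$$
This classical ballot-type formula follows by induction from $V_0=1$ and $V_m(L)=\int_{am}^LV_{m-1}(v)\,dv$.

For $a>1$, the Chernoff bound for sums of exponentials gives
$$\Pr[Z_j\le ne^{-aj}]\le\Pr[U_1\cdots U_j\le e^{-aj}]\le(ae^{1-a})^j.$$
Hence $\bar\ell\le1/(1-ae^{1-a})$. Lemma 5.1 and (5.1) now give the reversible lower bound of Theorem 2.1.

Taking $a=0$ instead, and using $\bar\ell\le\ell\le2^m$, gives $G(n,\ell,K)\ge(L/2)^m/m!$. This proves the general lower bound for $K<2$.

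### 5.2. A Ring Road with Drift

Let $K\ge2$ and $\kappa=K/2$. Number the segments of a ring $0,\dots,n-1$, with target 0. A car drifts around the ring and occasionally relocates:
$$Y(t)=Y(0)-N(t)+J(t/\kappa)\pmod n .$$
Here $N$ is a Poisson process of rate 1. The process $J$ is an independent walk on $\mathbb Z$ that jumps by each odd integer $j$ at rate $2/(\pi j^2)$.

The Fourier series of $|\theta|$ shows that $\mathbb E e^{\mathrm i\theta J(v)}=e^{-v|\theta|}$ for $|\theta|\le\pi$. Fourier inversion then gives
$$\Pr[J(v)=j]=\frac{v\,(1-(-1)^je^{-\pi v})}{\pi(v^2+j^2)}.\tag{5.2}$$

**Sector constant.** The Fourier basis diagonalizes $-Q$, with eigenvalues $\zeta=1-e^{-\mathrm i\theta}+|\theta|/\kappa$ for frequencies $|\theta|\le\pi$. Since $|\mathrm{Im}\,\zeta|\le|\theta|\le\kappa\,\mathrm{Re}\,\zeta$, we have
$$|\zeta|\le\sqrt{1+\kappa^2}\,\mathrm{Re}\,\zeta\le K\,\mathrm{Re}\,\zeta.$$
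The Cauchy–Schwarz inequality in this basis gives (2.2).

**The routine.** After a report $z\ge\kappa^2$, we wait for $z$ slices and query again. After any other report we stop.

Put $v=z/\kappa$, so that $v\ge\sqrt z\ge1$. By Chebyshev's inequality, $|N(z)-z|\le2v$ with probability at least $3/4$. On this event, a given segment $z'$ with $0\le z'\le v$ is reached if $J(v)=z'+N(z)-z$. This integer has absolute value at most $3v$. By (5.2),
$$P_z(z,z')\ge\frac34\cdot\frac{1-e^{-\pi}}{10\pi v}\ge\frac1{50v}=\frac K{100z}.$$
Consequently
$$n\alpha\ge\Big(\frac K{100}\Big)^m\sum\ \prod_{j=1}^m\frac1{z_j},$$
where the sum is over integers with $z_1<n$, $z_{j+1}\le z_j/\kappa$ and $z_m\ge\kappa^2$.

Consider real numbers with $x_1<n$, $x_{j+1}\le x_j/K$ and $x_m\ge K^2$. Their floors are admissible, because $\lfloor x_j\rfloor\ge x_j/2$. The sum is thus at least the integral of $\prod_j dx_j/x_j$ over this region. Substituting $v_j=\ln x_j+(j-1)\ln K$ turns the region into $L>v_1\ge\dots\ge v_m\ge\ell\ln K$. When $n\ge(2K)^{2\ell}$, its volume is
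$$\frac{(L-\ell\ln K)^m}{m!}\ge\frac{(L/2)^m}{m!}.$$
With $\bar\ell\le2^m$, Lemma 5.1 gives $G(n,\ell,K)\ge(KL/400)^m/m!$. This completes the proof of Theorem 2.1. ∎

### 5.3. A Street Grid

The road of Section 5.1 uses widely separated rates to reach the exact constant. The logarithmic gain itself already occurs for the continuous-time simple random walk on a periodic square grid with $n$ sites.

Number the sites in order of $\ell_\infty$-distance from the target. Let $\rho$ be the larger of 1 and the distance of site $z$ from the target. Then $\rho^2\le z$, and every site $z'\le z$ is within distance $2\rho$ of $z$. The local limit theorem [12] provides an absolute constant $c>0$ such that $P_t(z,z')\ge c/t$ whenever $t\ge1$ and the two sites are within distance $2\sqrt t$.

Waiting for $\rho^2$ slices therefore reaches each $z'\le z$ with probability at least $c/z$. By (5.1) with $a=0$ and the proof of Lemma 5.1, the tracking gap over these grid instances is at least $(cL/2)^m/m!$.

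## 6. Discussion

**Scope of the model:** Time invariance in (A1) cannot be dropped. Take one reversible, very slow user, uniformly distributed on $n$ segments, and let segment $s$ be in demand only in slice $s+1$. Two tracking queries collect a value close to 1, while two static queries collect at most $2/n$.

Assumption (A2) excludes routines tied to the time of day, and users who travel together. Theorem 3.2 limits the chance of catching a user at a given place under a known mobility model. It does not address other inference attacks. For $K>1$, we have not determined the best constant multiplying $K$, nor the gap when $n<(2K)^{2\ell}$.

**Related work:** Asadpour and Nazerzadeh [1] prove the tight adaptivity gap $e/(e-1)$ for independent observations under a matroid constraint. Singla and Krause [16] apply adaptive submodularity [7] to community sensing with independently obfuscated users. These results do not cover the timing of repeated queries to a moving user. Adaptive queries to moving objects have also been studied for signal detection [4] and for controlling potential congestion [6], with different objectives.

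Maximal inequalities for reversible chains go back to Stein [17] and Rota [15]. The reversible case of Lemma 3.1 is classical in substance: it combines Rota's argument with the martingale bound of Blackwell and Dubins [2]. Hermon and Peres [8, Lemma 3.5] use a logarithmic $L^1$ bound on the maximal function of an indicator to study mixing. Up to a constant, their bound is the reversible case $\ell=2$ of Theorem 3.2.

Le Merdy and Xu [13] prove $L^p$ maximal inequalities, for $1<p<\infty$, for analytic semigroups of positive contractions without symmetry. Their constants are not made explicit. Theorem 2.1 needs the correct behavior near $p=1$ together with linear dependence on $K$, and Section 4 supplies both. The example of Section 5.2 shows that the order of this dependence on $K$ is optimal.

## 7. Conclusions

We determined how far static community sensing can be improved by tracking, for time-invariant submodular objectives and independent stationary Markov mobility. With reversible motion, a second query per user is worth at most a factor of about $\ln n$. More generally, $\ell=o(\ln n)$ queries are worth at most about $(\ln n)^{\ell-1}/(\ell-1)!$, and a single road attains this gain. When $n\ge(2K)^{2\ell}$, directed motion multiplies the worst-case gain by $\Theta(K)$ for each query after the first. The same estimate bounds both what the service gains from a larger query allowance and how reliably it can catch a user at a chosen place.
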